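# Tight Compatible Integral Control Barrier Functions: Existence, Delay Robustness, and Decidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral Control Barrier Functions (ICBFs) enforce state and input constraints through a two-constraint quadratic program, and a given pair of barriers can be tested for compatibility. We ask when a compatible pair exists. We consider smooth, not necessarily control-affine systems with a compact, smoothly bounded safe set and inputs in a ball. The barriers are required to be *tight*: they exclude inputs only in an arbitrarily thin boundary layer, and on their zero set their state gradient is nearly parallel to that of the state constraint. We prove that tight pairs, compatible with a fixed margin for model error, exist if and only if there is a continuous implicit feedback law $u=F(x,u)$ on the boundary all of whose solutions steer strictly inward. The resulting filter gives up no safe state. With predictor feedback and a safe input history, it tolerates a small error in a constant input delay, and this tolerance does not shrink with the layer. For polynomial systems with $m$ inputs, existence is decidable when $m=1$ or $m$ is even, and undecidable for every odd $m\ge3$.

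## I. Introduction

Control Barrier Functions (CBFs) [1] turn a state constraint into an inequality on the input. Integral CBFs [2] move this inequality to the input rate. The inequality is then affine even when the plant is not, and an input bound can be imposed as a second barrier.

The two barriers may conflict. Kiss, Daş, Molnar, and Ames [3] give a pointwise test for a *compatible ICBF pair*, and use such pairs with a predictor to maintain safety under input delay. When a pair fails the test, however, the designer does not know whether a better barrier would pass.

Existing results do not settle this question. Backstepping [4] constructs a barrier from a smooth safe static feedback, which need not exist even when there is a strict CBF [5]. Recent constructions rely on a backup controller [6] or on learning [7]. In the other direction, topological necessary conditions are known for safety under continuous feedback [8], [9]. For stabilization, Coron and Praly [10] showed that adding an integrator can succeed where static feedback fails. To our knowledge, no condition that is both necessary and sufficient is known for compatible ICBF pairs.

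This paper gives such a condition for compact safe sets, inputs in a ball, and tight barriers. This class contains the high-gain versions of the barriers in [2]–[4]. First, we show that tight pairs with a fixed compatibility margin exist exactly when a safe *implicit* feedback law exists. This is strictly weaker than having a strictly safe continuous static feedback, and strictly stronger than having a strict CBF. Second, we prove exact safety under a small delay mismatch, without assuming a bound on the induced disturbance as in [3]. Third, we determine for which numbers of inputs the condition is decidable for polynomial systems.

The main step removes all unsafe recurrent motion from a controller whose equilibria are safe. It is in the spirit of the h-principle for submersions of Phillips and Gromov [11], [12]; see [13] for a foliated version and [14] for a use in stabilization. Our unsafe input sets may change topology with the state, and we give a direct proof. The decidability result rests on theorems about extending maps into spheres [15], [16]. Franek and Krčál [17] linked that problem to robust solvability of equations.

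Section II describes the filter and defines tightness. Section III contains the main results, Section IV gives two examples, and Section V concludes.

## II. Background

Consider a plant with an integral controller:

$$\dot x=f(x,u),\qquad \dot u=\phi(x,u)+v. \tag{1}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $\phi$ is a continuous nominal law, and $v$ is the safety correction. The constraints are

$$\mathcal C=\{x:h_x(x)\ge0\},\qquad \mathcal U=\{u:h_u(u)\ge0\},\qquad h_u(u)=1-\|u\|^2 .$$

**Assumption 1.** The functions $f$ and $h_x$ are smooth, $\mathcal C$ is nonempty and compact, and zero is a regular value of $h_x$.

Let $g(x,u)=\nabla h_x(x)\cdot f(x,u)$. We call $h_x$ a *strict CBF* if $\max_{u\in\mathcal U}g(x,u)>0$ on $\partial\mathcal C$. The *bad set* and its saturated part are

$$\mathcal B=\{(x,u)\in\partial\mathcal C\times\mathcal U:g(x,u)\le0\},\qquad \mathcal A=\{(x,u)\in\mathcal B:\|u\|=1\}.$$

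### A. Compatible ICBF Pairs

The state constraint is enforced through a continuously differentiable extended barrier $h_e(x,u)$. For $i\in\{e,u\}$, define as in [3]

$$b_i=\nabla_uh_i,\qquad a_i=-\nabla_xh_i\cdot f-b_i\cdot\phi-\alpha_i(h_i),\qquad r_i=\mu_i(h_i)\|b_i\|+\sigma_i(h_i)\|b_i\|^2 .$$

The $\alpha_i$ are of extended class $\mathcal K$. The functions $\mu_i,\sigma_i$ are continuous, nonnegative, and nonincreasing. The filter is the quadratic program (QP)

$$q(x,u)=\operatorname*{argmin}_{v}\|v\|^2\quad\text{s.t.}\quad b_i\cdot v\ge a_i+r_i+\varepsilon\|\nabla_xh_i\|,\quad i\in\{e,u\}. \tag{2}$$

For $\varepsilon=0$ this is the filter of [3]. The last term is the usual margin for an additive model error of norm at most $\varepsilon$ [18].

**Definition 1.** The pair $(h_e,h_u)$ is *$\varepsilon$-compatible* on a set if (2) is feasible at every point of that set.

### B. Tight Extended Barriers

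Compatibility can sometimes be obtained by retreating to a small subset of $\mathcal C$. The next definition describes barriers that enforce $\mathcal C$ itself.

**Definition 2.** Let $\eta>0$. An extended barrier $h_e$ is *$\eta$-tight* if the following hold on $\mathcal C\times\mathcal U$:

- **(T1)** $h_e\le0$ on $\mathcal B$.
- **(T2)** $h_e>0$ wherever $h_x\ge\eta$.
- **(T3)** Wherever $h_e=0$, there is $\lambda>0$ with $\|\lambda\nabla_xh_e-\nabla h_x\|\le\eta$.

For any smooth $w$ with $w\le0$ on $\mathcal B$, the barrier

$$h_e(x,u)=w(x,u)+\gamma h_x(x) \tag{3}$$

is $\eta$-tight for all large $\gamma$, with $\lambda=1/\gamma$. The choice $w=g$ gives the extended barrier of [2], [3] with a linear class-$\mathcal K$ function. The choice $w=-\|u-k(x)\|^2$ gives a multiple of the backstepping barrier of [4].

## III. Existence of Compatible Pairs

We first state the characterization and prove its necessity. We then construct the barrier, add the delay, and study decidability.

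### A. Implicit Feedback

It is suggested in [3] that compatibility may be restored by tuning $\phi$. For fixed barriers this is not possible. Let $\mathcal N(u)$ be the normal cone of $\mathcal U$, which is $\{0\}$ if $\|u\|<1$ and $\{cu:c\ge0\}$ if $\|u\|=1$.

**Lemma 1.** *Feasibility of (2) does not depend on $\phi$. If (2) is feasible at a point with $u\in\mathcal U$, $h_e=0$, and $b_e\in\mathcal N(u)$, then $\nabla_xh_e\cdot f\ge\varepsilon\|\nabla_xh_e\|$ at that point.*

*Proof.* In the variable $\nu=\phi+v$, the constraints read

$$\nabla_xh_i\cdot f+b_i\cdot\nu+\alpha_i(h_i)\ge r_i+\varepsilon\|\nabla_xh_i\|, \tag{4}$$

and $\phi$ does not appear. For the second claim it suffices to show $b_e\cdot\nu\le0$. This is clear if $b_e=0$. Otherwise $\|u\|=1$ and $b_e=cu$ with $c>0$, and the input constraint gives $-2u\cdot\nu\ge0$. ∎

**Definition 3.** A *safe implicit law* is a continuous map $F:\partial\mathcal C\times\mathcal U\to\mathcal U$ such that

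$$u=F(x,u)\implies g(x,u)>0 .$$

By Brouwer's theorem, $u=F(x,u)$ has a solution for every $x$, so a safe implicit law makes $h_x$ a strict CBF. The solution need not be unique or admit a continuous selection. Static feedback is the special case $F(x,u)=k(x)$.

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

**(i)** *There is $\varepsilon>0$ such that, for every $\eta>0$, some $\eta$-tight $h_e$ and some $\alpha_i,\mu_i,\sigma_i$ make $(h_e,h_u)$ $\varepsilon$-compatible on $\{h_e=0\}\cap(\mathcal C\times\mathcal U)$.*

**(ii)** *There is a safe implicit law.*

**(iii)** *The map $\mathcal A\to S^{m-1}$, $(x,u)\mapsto u$, extends continuously to $\mathcal B$.*

**(iv)** *There are $\varepsilon,\kappa>0$ and a smooth $w$, with $w<g$ on $\mathcal C\times\mathcal U$, such that the following holds for every choice of $\mu_i,\sigma_i$ and all sufficiently large $\gamma$. With $h_e$ from (3), $\alpha_e(s)=\kappa s$, and $\alpha_u(s)=\gamma\kappa s$, the pair is $\varepsilon$-compatible on all of $\mathcal C\times\mathcal U$, and*

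$$\mathcal S=\{(x,u)\in\mathcal C\times\mathcal U:h_e(x,u)\ge0\}$$

*projects onto $\mathcal C$.*

For $m=1$, condition (iii) says that *no connected component of $\mathcal B$ meets both saturation limits*. For a control-affine plant with a strict CBF, a partition of unity gives a static law satisfying (ii). The obstruction is therefore specific to non-affine plants.

*Proof, except for (ii)⇒(iv).*

*(iv)⇒(i).* Since $w<g\le0$ on $\mathcal B$, the barrier (3) is $\eta$-tight for large $\gamma$.

*(i)⇒(ii).* Choose $\eta_0,\ell>0$ such that $\|\nabla h_x\|\ge\ell$ on $\{0\le h_x\le\eta_0\}$. Let $\chi_s$ be the flow of $\nabla h_x/\|\nabla h_x\|^2$, so that $h_x(\chi_s(y))=s$ for $y\in\partial\mathcal C$ and $s\in[0,\eta_0]$. Take $\eta<\min\{\eta_0,\ell\}$ and the corresponding $h_e$.

For $(y,u)\in\mathcal B$, put $\theta(s)=h_e(\chi_s(y),u)$. By (T1) and (T2), $\theta(0)\le0<\theta(\eta)$. At every zero of $\theta$ in $[0,\eta]$, (T3) gives $\lambda\theta'\ge1-\eta/\ell>0$. Hence there is exactly one zero $s(y,u)$. It is continuous on $\mathcal B$ because its graph is compact. Set

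$$x=\chi_{s(y,u)}(y),\qquad \xi(y,u)=\nabla_uh_e(x,u).$$

Suppose that $\xi(y,u)\in\mathcal N(u)$. Lemma 1 and (T3) give

$$g(x,u)\ge\varepsilon(\ell-\eta)-\eta\max_{\mathcal C\times\mathcal U}\|f\| .$$

On the other hand, $g(y,u)\le0$ and $\|x-y\|\le\eta/\ell$. Thus $g(x,u)\le M\eta$, where $M$ depends only on $f$ and $h_x$. These bounds are contradictory for small $\eta$.

Fix such an $\eta$, and extend $\xi$ continuously to $\partial\mathcal C\times\mathcal U$ by Tietze's theorem. Let $F(y,u)$ be the nearest point of $\mathcal U$ to $u+\xi(y,u)$. Then $F(y,u)=u$ exactly when $\xi(y,u)\in\mathcal N(u)$, which never happens on $\mathcal B$.

*(ii)⇒(iii).* On $\mathcal B$, let $e=(u-F)/\|u-F\|$ and

$$\zeta=u+\Big(\sqrt{1-\|u\|^2+(u\cdot e)^2}-u\cdot e\Big)e .$$

This map is continuous and has norm one. On $\mathcal A$ we have $u\cdot e\ge0$, so $\zeta=u$.

*(iii)⇒(ii).* Given an extension $\zeta$, extend $-\zeta$ to a continuous map $F:\partial\mathcal C\times\mathcal U\to\mathcal U$. A fixed point in $\mathcal B$ would satisfy $\|u\|=1$ and $u=-u$. ∎

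### B. Construction of the Barrier

An *input field* is a smooth map $X:\partial\mathcal C\times\mathcal U\to\mathbb R^m$ with $u\cdot X<0$ whenever $\|u\|=1$. Its *orbits* are the solutions of $\dot x=0$, $\dot u=X(x,u)$ for $t\ge0$. They lie in $\partial\mathcal C\times\operatorname{int}\mathcal U$ for $t>0$.

An implicit law will provide an input field with no equilibrium in $\mathcal B$. Such a field may still have a periodic or chaotic orbit in $\mathcal B$. The next lemma removes all such orbits, smoothly in $x$.

**Lemma 2.** *If some input field $X$ has no zero in $\mathcal B$, then some input field $Y$ has no orbit contained in $\mathcal B$.*

*Proof.* If $m=1$, every orbit converges to a zero and $\mathcal B$ is closed, so $Y=X$ works. Let $m\ge2$. We place small disjoint plates across the offending orbits, and then move the plates out of the bad set.

Choose $\delta>0$ such that $X$ has no zero in

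$$\mathcal B'=\{(x,u)\in\partial\mathcal C\times\mathcal U:g(x,u)\le4\delta\}.$$

Let $I$ be the compact set of points whose $X$-orbits stay in $\mathcal B'$. For some $c>0$, the compact sets $E_k=\{z\in I:|X_k(z)|\ge c\}$, $k=1,\dots,m$, cover $I$. Choose $t_0>0$ such that $|X_k|\ge c/2$ during $[0,t_0]$ along every orbit starting in $E_k$. Finally, choose $0<\rho<ct_0/2$ such that, on $\partial\mathcal C\times\mathcal U$,

$$\|x-x'\|\le\rho,\ \ \|u-u'\|\le\rho\implies|g(x,u)-g(x',u')|<\delta. \tag{5}$$

A *plate* is a closed $(m-1)$-dimensional cube in $\operatorname{int}\mathcal U$, orthogonal to a coordinate axis, with diameter at most $\rho$.

*Step 1: There are finitely many pairwise disjoint plates $P_j$ and points $x_j\in\partial\mathcal C$ such that the orbit of each $(x,u)\in I$ meets $\{x\}\times P_j$ for some $j$ with $\|x-x_j\|\le\rho/2$.*

Treat $E_1,\dots,E_m$ in turn. For $z\in E_k$, the arc $u((0,t_0))$ of its orbit is connected and has diameter greater than $\rho$. It is therefore not contained in the union of the finitely many disjoint plates from earlier rounds. Choose a point of the arc outside this union. Around it choose a closed coordinate cube $Q_z\subset\operatorname{int}\mathcal U$ that has diameter at most $\rho$ and misses the earlier plates.

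The coordinate $u_k$ is strictly monotone along the arc. By continuous dependence, there are a neighborhood $V_z$ of $z$ and a nonempty open interval $J_z$ such that every orbit from $V_z$ meets every slice $Q_z\cap\{u_k=s\}$, $s\in J_z$. Take $V_z$ within distance $\rho/2$ of $z$.

Cover $E_k$ by finitely many $V_z$ and choose one slice for each, at pairwise different heights $s$. These slices are the new plates. Label each by the $x$-coordinate of its $z$.

*Step 2: There are pairwise disjoint open sets $W_j$ with $P_j\subset W_j\subset\operatorname{int}\mathcal U$, and smooth isotopies $\psi^j_t$, $t\in[0,1]$, starting at the identity and compactly supported in $W_j$, such that whenever $\|x-x_j\|\le\rho$,*

$$g(x,\cdot)>0\ \text{ on }\psi^j_1(P_j),\qquad g(x,\cdot)<4\delta\ \text{ on the support of }\psi^j. \tag{6}$$

If $g(x_j,\cdot)>\delta$ on $P_j$, we use the identity isotopy. On every other plate, (5) gives $g(x_j,\cdot)<2\delta$. We attach an arc to each of these plates in turn.

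Let $\Sigma$ be the union of all plates and all arcs attached so far. Inductively, it is a nowhere dense, finite, disjoint union of compact contractible polyhedra. Since $m\ge2$, Alexander duality shows that $\operatorname{int}\mathcal U\setminus\Sigma$ is connected. The inward field $X(x_j,\cdot)$ has a zero by Brouwer's theorem, and $g>4\delta$ there. Hence $\operatorname{int}\mathcal U\setminus\Sigma$ contains a point with $g(x_j,\cdot)>2\delta$.

Leave the center of $P_j$ along a short normal segment, and continue to this point by a polygonal path in $\operatorname{int}\mathcal U\setminus\Sigma$. Erase loops, and stop at the first point $p_j$ where $g(x_j,\cdot)=2\delta$. The resulting arc meets $\Sigma$ only at its starting point, so the inductive property is preserved.

When all arcs are attached, choose disjoint connected open neighborhoods $W_j$ of the components of $\Sigma$. For plates with an arc, arrange that $g(x_j,\cdot)<3\delta$ on $W_j$. As $W_j$ is connected, a compactly supported isotopy moves the center of $P_j$ to $p_j$. It carries a small neighborhood of the center into $\{g(x_j,\cdot)>\delta\}$. Precede it by the flow of a cut-off radial field that contracts $P_j$ into this neighborhood. This defines $\psi^j$, and (6) follows from (5).

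*Step 3: The new field.* Choose smooth functions $t_j:\partial\mathcal C\to[0,1]$ that equal one for $\|x-x_j\|\le\rho/2$ and zero for $\|x-x_j\|\ge\rho$. Let $\psi_x$ be the composition of the maps $\psi^j_{t_j(x)}$, whose supports are disjoint. Define

$$Y(x,\psi_x(u))=D\psi_x(u)\,X(x,u).$$

This is an input field, since it equals $X$ near $\|u\|=1$. By (6), $\psi_x$ is the identity outside $\{u:g(x,u)\le4\delta\}$, and hence maps this set onto itself.

Suppose a $Y$-orbit $(x,\psi_x(u(t)))$ stays in $\mathcal B$. Then the $X$-orbit $(x,u(t))$ stays in $\mathcal B'$. By Step 1, at some time $u(t)\in P_j$ for an index $j$ with $t_j(x)=1$. Now (6) gives $g(x,\psi_x(u(t)))>0$, a contradiction. ∎

**Lemma 3.** *If an input field $Y$ has no orbit contained in $\mathcal B$, then there are a smooth function $w$ and an input field $X$ such that, on $\partial\mathcal C\times\mathcal U$,*

$$w<g,\qquad \max_{u\in\mathcal U}w(x,u)>0,\qquad g+\nabla_uw\cdot X>0. \tag{7}$$

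*Proof.* Let $\Phi_t$ be the flow of $Y$. By compactness, there is $T>0$ such that every orbit meets $\{g>0\}$ during $[0,T]$. Let $\beta=e^{-1/g}$ where $g>0$, and $\beta=0$ elsewhere. Set

$$w_0(z)=\int_0^T(T-t)\,\beta(\Phi_t(z))\,dt .$$

Integration by parts gives

$$\nabla_uw_0\cdot Y=\int_0^T\beta(\Phi_t(z))\,dt-T\beta(z),$$

which is positive on $\mathcal B$.

At a maximizer of $w_0(x,\cdot)$ we have $\nabla_uw_0\in\mathcal N(u)$, and hence $\nabla_uw_0\cdot Y\le0$. Thus no maximizer lies in $\mathcal B$. With $\bar w(x)=\max_uw_0(x,u)$, there is $d>0$ such that $w_0\le\bar w-3d$ on $\mathcal B$. Choose a smooth $c(x)$ with $\bar w-2d<c<\bar w-d$, and put $w_1=w_0-c$. Then $w_1\le-d$ on $\mathcal B$, and $\max_uw_1>0$.

On the compact set $\{w_1\ge-d/2\}$ we have $g\ge g_0$ for some $g_0>0$. Choose a smooth $\omega:\mathbb R\to\mathbb R$ with

$$\omega'>0,\qquad\omega(0)=0,\qquad\omega(\max w_1)<g_0,\qquad\omega(-d/2)<\min g .$$

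Then $w=\omega(w_1)$ has the first two properties in (7), and $\nabla_uw\cdot Y>0$ on $\mathcal B$.

At each point, some $\lambda>0$ satisfies $g+\lambda\nabla_uw\cdot Y>0$: take $\lambda$ large on $\mathcal B$ and small elsewhere. This inequality is strict and affine in $\lambda$, so a partition of unity gives a smooth positive solution $\lambda(x,u)$. Put $X=\lambda Y$. ∎

*Proof of (ii)⇒(iv) in Theorem 1.* For small $s>0$, the field $(1-s)F-u$ has no zero in $\mathcal B$ and points strictly inward at $\|u\|=1$. A close smooth approximation has both properties. Lemmas 2 and 3 then give $w$ and $X$ satisfying (7).

Extend $w$ and $X$ smoothly. Using a cutoff in $x$ supported near $\partial\mathcal C$, blend them with $g-1$ and $-u$, respectively. Then $w<g$ on $\mathcal C\times\mathcal U$, and $u\cdot X<0$ on $\mathcal C\times\partial\mathcal U$.

On the compact set $\mathcal C\times\mathcal U$, the function $g+\nabla_uw\cdot X$ is positive where $h_x=0$, and $-2u\cdot X$ is positive where $h_u=0$. Hence there are $\kappa,c>0$ such that

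$$g+\nabla_uw\cdot X+\kappa h_x\ge c,\qquad -2u\cdot X+\kappa h_u\ge c. \tag{8}$$

After decreasing $c$, these inequalities hold on $\mathcal C^+\times\mathcal U$, where $\mathcal C^+$ is the closed $\rho_0$-neighborhood of $\mathcal C$ for some $\rho_0>0$. Choose $\varepsilon>0$ with $\varepsilon\|\nabla h_x\|\le c/2$ on $\mathcal C^+$.

Take $\nu=\gamma X$. By (8), on $\mathcal C^+\times\mathcal U$,

$$\begin{aligned}\nabla_xh_e\cdot f+b_e\cdot\nu+\kappa h_e-\varepsilon\|\nabla_xh_e\|&\ge\gamma c/2-M,\\ b_u\cdot\nu+\gamma\kappa h_u&\ge\gamma c,\end{aligned}\tag{9}$$

with $M$ independent of $\gamma$. On $\mathcal C\times\mathcal U$ we have $h_e\ge\min w$, and $b_e=\nabla_uw$ does not depend on $\gamma$. The terms $r_e,r_u$ are therefore bounded there uniformly in $\gamma$, and (4) holds for large $\gamma$.

Finally, $\max_uw(x,u)>0$ for $x$ near $\partial\mathcal C$, while $h_x$ is bounded away from zero on the rest of $\mathcal C$. Thus $\mathcal S$ projects onto $\mathcal C$ for large $\gamma$. ∎

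### C. Robust Safety under Input Delay

Let the plant have a constant input delay $\tau$, and let the controller use an estimate $\hat\tau$:

$$\dot x(t)=f(x(t),u(t-\tau)),\qquad \dot u(t)=\phi(\hat x_{\rm p}(t),u(t))+q(\hat x_{\rm p}(t),u(t)). \tag{10}$$

As in [3], [19], the prediction is $\hat x_{\rm p}(t)=\hat y(t)$, where $\hat y'(s)=f(\hat y(s),u(s))$ and $\hat y(t-\hat\tau)=x(t)$.

The set $\mathcal S$ excludes inputs only where $h_x=O(1/\gamma)$. Raising $\gamma$ thins this layer and may require input rates of order $\gamma$. The following delay tolerance is nevertheless uniform in $\gamma$.

**Theorem 2.** *Let Assumption 1 and condition (ii) hold. Use the barriers and the constants $\varepsilon,\kappa$ constructed above, with $r_e=r_u=0$. For every $\bar\tau>0$ there are $\Delta,\gamma_1>0$ with the following property. Suppose that*

$$\gamma\ge\gamma_1,\qquad \tau,\hat\tau\in[0,\bar\tau],\qquad|\tau-\hat\tau|\le\Delta .$$

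*Suppose also that the input history is continuous with values in $\mathcal U$, that $x(t)\in\mathcal C$ on $[0,\tau]$, and that $(x(\tau),u(0))\in\mathcal S$. Then (10) has a solution, and every maximal solution is global, keeps (2) feasible, and satisfies $x(t)\in\mathcal C$ and $u(t)\in\mathcal U$ for all $t\ge0$.*

*Proof.* We compare the constraint at the predicted and true states, as for measurement-robust CBFs [20]. Let $D$ be a closed ball containing $\mathcal C^+$. On $D\times\mathcal U$, let $\bar f$ bound $\|f\|$ and let $L$ be a Lipschitz constant of $f$ in $x$. Put $e=\bar f\Delta\exp(L\bar\tau)$, and take $\Delta$ small enough that $e<\rho_0$.

The true future state $y(s)=x(s+\tau)$ satisfies $y'=f(y,u(s))$. Suppose $(y,u)\in\mathcal S$ on $[0,t]$. The curves $y$ and $\hat y$ solve the same equation and pass through $x(t)$ at times $t-\tau$ and $t-\hat\tau$. At the later of these times they differ by at most $\bar f\Delta$. Gronwall's inequality gives

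$$\|\hat x_{\rm p}(t)-y(t)\|\le e .$$

These estimates are valid while $\hat y\in\mathcal C^+$, and since $e<\rho_0$ they keep $\hat y$ there.

By (9), for large $\gamma$ the QP is strictly feasible at $(\hat x_{\rm p}(t),u(t))$. Its minimizer is therefore continuous nearby, and the solution continues beyond $t$ by Peano's theorem for delay equations. Since $\gamma X-\phi$ is feasible, the applied rate $\nu=\dot u(t)$ satisfies

$$\|\nu\|\le\|\phi\|+\|\gamma X-\phi\|\le M_1\gamma .$$

For this $\nu$ and $u=u(t)$, the function

$$E(x)=\nabla_xh_e\cdot f+\nabla_uw\cdot\nu+\kappa h_e-\varepsilon\|\nabla_xh_e\|$$

is $M_2\gamma$-Lipschitz on $D$. The constants $M_1,M_2$ do not depend on $\Delta$ or on $\gamma\ge1$. The QP ensures $E(\hat x_{\rm p}(t))\ge0$.

We check the three inequalities that define $\mathcal S$.

- If $h_e(y(t),u(t))=0$, then $0\le h_x(y(t))\le\max|w|/\gamma$. For large $\gamma$ this gives $\|\nabla_xh_e\|\ge\gamma\ell/2$, with $\ell$ from the proof of Theorem 1. Hence
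$$\dot h_e=E(y(t))+\varepsilon\|\nabla_xh_e\|\ge\gamma\,(\varepsilon\ell/2-M_2e).$$
This is positive after decreasing $\Delta$, independently of $\gamma$.
- If $h_x(y(t))=0$, then $\dot h_x=g>w=h_e\ge0$.
- The input constraint in (4) gives $\dot h_u\ge-\gamma\kappa h_u$ for any prediction, so $h_u$ stays nonnegative.

Thus $(y,u)$ remains in $\mathcal S$ slightly beyond $t$. Since $\mathcal S$ is compact and the derivatives are bounded, the solution is global and never leaves $\mathcal S$. ∎

### D. Decidability

The *extension problem* for $S^k$ asks whether a given simplicial map from a subcomplex $K_0$ of a finite complex $K$ into a triangulated $S^k$ extends continuously to $K$. The answer depends only on the homotopy class of the map. We use two published results:

- For odd $k\ge3$, the problem is decidable [16, Thm. 1].
- For each even $k\ge2$, it is undecidable, even when $\dim K=2k$ [15, Thm. 1.1(a)].

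We also use Tarski's decision procedure and effective triangulation of compact semialgebraic sets, compatibly with finitely many semialgebraic subsets [21].

**Theorem 3.** *Fix $m$, and consider polynomial $f,h_x$ with rational coefficients that satisfy Assumption 1. Whether the conditions of Theorem 1 hold is decidable if $m=1$ or $m$ is even. It is undecidable for every odd $m\ge3$, even when $n=4m-2$ and $h_x=(1-\|x\|^2)/2$ is a strict CBF.*

*Proof. Decidable cases.* Triangulate $\mathcal B$ compatibly with $\mathcal A$ and with the signs of $u_1,\dots,u_m$. Each open simplex of $\mathcal A$ has a nonzero sign vector, which determines a face of the cross-polytope. Passing to a face of the simplex can only replace signs by zeros. Sending barycenters to barycenters therefore defines a simplicial map from the subdivided $\mathcal A$ to the subdivided boundary of the cross-polytope.

The value of this map at $(x,u)$ lies in a common closed orthant with $u$, so the segment between them avoids zero. After radial normalization, the map is thus homotopic to $(x,u)\mapsto u$. Condition (iii) is now an explicit extension problem for $S^{m-1}$.

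For $m=1$, it is decided by computing connected components. For $m=2$, the map extends exactly when its class in $H^1(\mathcal A;\mathbb Z)$ lies in the image of $H^1(\mathcal B;\mathbb Z)$, which is a problem of integer linear algebra. For even $m\ge4$, apply [16].

*Undecidable cases.* Take an instance $(K,K_0)$ for $S^{m-1}$ with $\dim K=2m-2$. After subdivision and composition with a fixed homotopy equivalence, the target is the boundary of a rational $m$-simplex with the origin in its interior. We may also assume that $K_0$ is a full subcomplex.

Send the vertices outside $K_0$ to the origin, extend linearly, and identify the simplex radially with $\mathcal U$. This gives a semialgebraic map $K\to\mathcal U$ for which the preimage of $\partial\mathcal U$ is $K_0$. Embed $K$ linearly in $\mathbb R^{4m-3}$, and then in $S^{n-1}$ by inverse stereographic projection. Let $\Gamma\subset S^{n-1}\times\mathcal U$ be the graph of the map, and let $\Gamma_0=\Gamma\cap\{\|u\|=1\}$. The instance is positive exactly when $u:\Gamma_0\to S^{m-1}$ extends to $\Gamma$.

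For a rational polynomial $G(x,u)$, write

$$\mathcal B_G=\{G\le0\}\cap(S^{n-1}\times\mathcal U),\qquad \mathcal A_G=\mathcal B_G\cap\{\|u\|=1\}.$$

We seek $G$ and a continuous semialgebraic map $R:\mathcal B_G\to\Gamma$, defined over $\mathbb Q$, such that:

1. $G<0$ on $\Gamma$, and $\max_{u\in\mathcal U}G(x,u)>0$ for each $x\in S^{n-1}$.
2. $R$ maps $\mathcal A_G$ into $\Gamma_0$ and moves its points by less than one.

Such a pair exists. Triangulate $S^{n-1}\times\mathcal U$ with $\Gamma$ as a full subcomplex and $S^{n-1}\times\partial\mathcal U$ as a subcomplex. Near $\Gamma$, define $R$ by dropping the barycentric coordinates of vertices outside $\Gamma$ and renormalizing. This retraction preserves each closed simplex, and hence $S^{n-1}\times\partial\mathcal U$. On a small neighborhood $O$ of $\Gamma$, it moves points by less than one. Since $\Gamma$ is a compact graph, we may also arrange that $O$ contains no whole fiber $\{x\}\times\mathcal U$. Polynomial approximation gives $G$ that is negative on $\Gamma$ and positive outside $O$.

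All requirements on $(G,R)$ are first-order statements over the reals. Enumerating candidates and applying Tarski's procedure therefore finds such a pair.

Set $f(x,u)=-G(x,u)x$ and $h_x=(1-\|x\|^2)/2$. Then $h_x$ is a strict CBF and $\mathcal B=\mathcal B_G$. An extension of $u$ to $\mathcal B$ restricts to $\Gamma$. Conversely, let $\zeta$ be an extension to $\Gamma$. On $\mathcal A$, the map $\zeta\circ R$ is within distance one of $u$, and hence homotopic to it. By the homotopy extension property, $u$ extends to $\mathcal B$. Condition (iii) is thus equivalent to the given instance, and [15] applies. ∎

**Remark 1 (An idle input can help).** Append an input that does not enter $f$, and use the unit ball of $\mathbb R^{m+1}$. A safe implicit law $F$ gives the safe implicit law $(F,0)$. If appending this input never changed the answer, the algorithm for $m+1$ inputs would decide the problem for $m$. Hence, for every odd $m\ge3$, some polynomial system fails the conditions of Theorem 1 but satisfies them after one idle input is added.

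## IV. Examples

In both examples $m=1$, the set $\mathcal C$ is the unit disk, and $h_x=(1-\|x\|^2)/2$.

### A. A Non-Monotone Actuator

Let $p(u)=3u^3-u$ and

$$\dot x=\begin{bmatrix}-x_2\\x_1\end{bmatrix}+\Big((x_1-p(u))^2-\tfrac1{100}\Big)x .$$

On $\partial\mathcal C$ we have $g=\frac1{100}-(x_1-p(u))^2$. The map $p$ has critical points at $\pm\frac13$, with $p(\pm\frac13)=\mp\frac29$.

*No continuous static feedback is safe.* Such a feedback $k$ would need $|x_1-p(k(x))|\le\frac1{10}$ on $\partial\mathcal C$. As $x_1$ increases from $-1$ to $1$ along a semicircle, $k$ starts below $-\frac13$ and ends above $\frac13$. It therefore takes the value $-\frac13$ and later the value $\frac13$. The first requires $x_1>0$ and the second $x_1<0$, a contradiction.

*The standard extended barrier fails for every tuning.* Let $h_e=g+\alpha_x(h_x)$, with any continuously differentiable extended class-$\mathcal K$ function $\alpha_x$. Then $b_e=0$ whenever $u=\frac13$. Compatibility on $\mathcal C\times\mathcal U$, even with $\varepsilon=0$, would give $\dot h_e\ge-\alpha_e(h_e)$ in $\mathcal C$ under the constant input $\frac13$. Since $h_e>0$ near $x=0$, this input would keep all small initial states in $\mathcal C$.

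However, nonzero states rotate at unit angular speed, and

$$\tfrac{d}{dt}\log\|x\|=(x_1+\tfrac29)^2-\tfrac1{100}.$$

Since $x_1\ge0$ for half of each revolution, $\log\|x\|$ gains at least $\frac{4\pi}{81}-\frac{2\pi}{100}>0$ per revolution. Every nonzero state thus leaves $\mathcal C$.

*A safe implicit law exists.* The map $X=x_1-p(u)$ is an input field, and $g=\frac1{100}$ at its zeros. Hence $F=\operatorname{sat}(u+X)$ is a safe implicit law. In the proof of Lemma 3 one may use

$$w_0=x_1u-\tfrac34u^4+\tfrac12u^2,$$

because $\nabla_uw_0\cdot X=X^2\ge\frac1{100}$ on $\mathcal B$. Theorems 1 and 2 give a compatible pair whose safe set projects onto the whole disk and whose filter tolerates a small delay mismatch.

### B. A Vehicle with Bounded Heading

Let $\dot x=(\cos\Omega u,\sin\Omega u)$ with $\Omega\ge\pi$. Every direction of motion is available, so $h_x$ is a strict CBF. Yet the curve

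$$u\mapsto\big((\cos\Omega u,\sin\Omega u),\,u\big),\qquad u\in[-1,1],$$

lies in $\mathcal B$ and joins the two saturation limits. Condition (iii) fails, however large the heading range is.

## V. Conclusion

For compact, smoothly bounded safe sets and inputs in a ball, arbitrarily tight ICBF pairs with a fixed compatibility margin exist exactly when a safe implicit feedback law exists. The constructed filter retains every safe state and tolerates a small delay mismatch, uniformly in its gain. For polynomial systems, the condition is decidable precisely when the number of inputs is one or even. The necessity result does not cover barriers that violate tightness, such as those that give up part of the safe set. Such barriers, and hard bounds on the input rate, are left for future work.
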